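\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bb}[1]{{\bf #1}}
\newcommand{\bx}{\bb x}\newcommand{\by}{\bb y}\newcommand{\bz}{\bb z}
\newcommand{\bc}{\bb c}\newcommand{\bd}{\bb d}\newcommand{\bv}{\bb v}
\newcommand{\bG}{\bb G}
\newcommand{\bal}{\boldsymbol\alpha}\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\bep}{\boldsymbol\epsilon}\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bze}{\boldsymbol\zeta}\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bPsi}{\boldsymbol\Psi}
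\newcommand{\U}{\mathcal U}\newcommand{\J}{\mathcal J}\newcommand{\cC}{\mathcal C}
\newcommand{\Vn}{V^{\rm nom}}\newcommand{\Vc}{V^{\rm cl}}
\newcommand{\Ra}{R^{\rm aff}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{The Exact Approximation Threshold of Partially Adaptive Robust Control for Fluid Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely an efficient controller can approach the optimal adaptive robust cost of a fluid processing network. Suppose that each arrival rate deviates from its nominal value by a fraction at most $\theta$, and that the load is at most $\rho<1$ in every admissible scenario. Up to an additive error inversely proportional to the number of observations, the polynomial-time approximation threshold for the worst-case holding cost is exactly
\[
R=\frac{1-\rho/(1+\theta)}{1-\rho},
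\]
unless $\mathrm P=\mathrm{NP}$. The upper bound holds for every network, horizon and uncertainty set, and comes from running the nominal schedule on a slowed clock. The lower bound holds for budgeted uncertainty and applies to computing the controls themselves.

We also find the exact worst-case factor of partially adaptive affine controllers. It is $(1-\rho)/(1-(1+\theta)\rho)$ when $(1+\theta)\rho<1$, and infinite otherwise. Polynomial rules of any fixed degree have the same factor. Affine controllers are, however, optimal when the budgets couple only time. For overloaded networks and networks with processing costs, under a constant budget, we determine the threshold with slightly faster servers to within an additive $2$.
\end{abstract}

\section{Introduction}

A processing network moves jobs between buffers by means of servers of limited capacity, and its operator decides how each server divides its effort. When jobs are replaced by fluid, minimizing holding and processing costs becomes a Separated Continuous Linear Program (SCLP). This program can be solved by a simplex method \cite{Weiss} or approximated in polynomial time \cite{FS}.

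Robust versions of the model protect against a set of possible rates. The formulations in \cite{BNP,Ship} fix the control in advance. Ben-Gigi, Shindin and Shtern \cite{BSS} allow it to react to the state at finitely many observation times. They restrict the reaction to be affine, following \cite{BenTal}, and call the resulting policies \emph{partially adaptive affine} (PAdA) controllers. Assuming an extension of the SCLP simplex method, they approximate the best such controller. Their guarantees compare affine controllers with one another, apart from a one-buffer example in which an affine controller matches a general one. This leaves two questions. How much does the affine restriction cost? How well can any efficient controller do?

The existing theory of adjustable robust optimization does not answer them. Affine rules are known to be optimal for scalar systems \cite{BIP} and under structural conditions on the recourse or the uncertainty \cite{Leclere,MP}. The closest analogue of our results is due to El Housni and Goyal \cite{EG}. For two-stage covering problems with a budget, they show that affine rules match, in order of magnitude, the hardness bound of Feige et al.\ \cite{FJMM}. They also exhibit an unbounded gap for transportation recourse. Thom\"a, Walther and Schiffer \cite{TWS} give multistage guarantees, but these grow with the dimension and exclude fixed capacities.

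In network control, Maglaras \cite{Mag} and B\"auerle \cite{Bau} track a fluid trajectory to obtain asymptotic optimality when the rates are known. Dupuis \cite{Dup} solves a robust draining-time game, and Bauso, Blanchini and Pesenti \cite{BBP} study robust stabilization of inventory networks with linear strategies. To our knowledge, no approximation threshold was known for adaptive robust control of holding costs.

{\bf Our Contribution.} We answer both questions in terms of the worst-case load $\rho$ and the relative deviation $\theta$. Define
\begin{equation}\label{eq:R}
R(\rho,\theta)=\frac{1-\rho/(1+\theta)}{1-\rho},\qquad
\Ra(\rho,\theta)=\begin{cases}\dfrac{1-\rho}{1-(1+\theta)\rho},&(1+\theta)\rho<1,\\[2mm]
\infty,&\text{otherwise.}\end{cases}
\end{equation}
The factors below hold up to an additive term of order $1/p$, where $p$ is the number of observation intervals.
\begin{enumerate}[(i)]
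\item A polynomial-time controller comes within a factor $(1+\delta)R$ of the optimal adaptive holding cost, for any $\delta>0$ (Theorem~\ref{thm:upper}). It needs no description of the uncertainty set.
\item No polynomial-time controller has a factor below $R$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). The same number is the largest possible gain from knowing the future (Theorem~\ref{thm:foresight}).
\item The exact factor of PAdA controllers, and of polynomial controllers of any fixed degree, is $\Ra$ (Theorem~\ref{thm:affine}). Under the time-interval budgets of \cite{BSS}, PAdA controllers are optimal (Proposition~\ref{prop:U2}).
\item Under a constant budget, the assumptions on the load and the costs can be exchanged for extra server speed, with nearly matching bounds (Theorem~\ref{thm:speed}).
\end{enumerate}
For example, at $\theta=0.1$ and $\rho=0.9$ we have $R<1.82$ and $\Ra=10$. At $\rho=0.91$ we still have $R<1.92$, but there is a network in which every PAdA controller accumulates fluid at a linear rate, even if no deviation ever occurs.

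{\bf Paper structure.} Section~\ref{sec:model} defines the model and the benchmarks. Section~\ref{sec:upper} constructs the controller, and Section~\ref{sec:lower} shows that its factor is best possible. Section~\ref{sec:affine} treats affine and polynomial controllers. Section~\ref{sec:speed} treats overload and processing costs.

{\bf Notation.} Vectors and matrices are bold, vector inequalities hold in each component, and $\circ$ is the componentwise product. We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$.

\section{Fluid networks and partially adaptive control}\label{sec:model}

\subsection{The Server-Effort Model}

We use the model of \cite{BSS}, with $K$ buffers, $J$ flows and $I$ servers. Flow $j$ drains buffer $\tilde k(j)$, is processed by server $\tilde s(j)$ at maximal rate $\mu_j$, and sends a fraction $p_{j,k}$ of its output to buffer $k\ne\tilde k(j)$. The rest of its output leaves the network. Put $G_{k,j}=\mu_j$ for $k=\tilde k(j)$ and $G_{k,j}=-\mu_jp_{j,k}$ otherwise. The largest server utilization under an effort vector $\bet\ge0$ is
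\[
\norm{\bet}=\max_{r\in[I]}\sum_{j:\tilde s(j)=r}\eta_j .
\]
Given an initial state $\bal\ge0$ and costs $\bc,\bd\ge0$, the state and the cost are
\[
\bx(t)=\bal+\int_0^t\bigl(\bla(u)-\bG\bet(u)\bigr)du,\qquad
\J=\int_0^T\bigl(\bc^\top\bx(t)+(\bd\circ\bmu)^\top\bet(t)\bigr)dt .
\]
The arrival rate is $\bla(t)=\hat\bla+\tilde\bla\circ\bep(t)$. Throughout, $0\le\tilde\bla\le\theta\hat\bla$ with $\theta\in(0,1]$. The path $\bep$ belongs to a set $\U$ of measurable functions with values in $[-1,1]^K$, and $\U$ contains the zero path. The observation times are $T_i=ih$, where $h=T/p$.

Two sets from \cite{BSS} play a special role. The \emph{buffer budget} $\U_1$ imposes $\norm{\bep(t)}_1\le\Gamma(t)$ for all $t$, and we call it constant if $\Gamma$ is constant. The \emph{time-interval budget} $\U_2$ imposes $\int_{T_{i-1}}^{T_i}|\epsilon_k(t)|\,dt\le\tilde\Gamma_{i,k}$ for all $i$ and $k$.

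\subsection{Controllers and Benchmarks}

Since the controller knows its own effort, observing $\bx(T_1),\dots,\bx(T_i)$ is equivalent to observing the averages
\[
\bla^l=\frac1h\int_{T_{l-1}}^{T_l}\bla(t)\,dt,\qquad l\in[i].
\]

\begin{definition}
A \emph{controller} chooses a measurable effort $\bet(\cdot)\ge0$ on $[T_i,T_{i+1})$ as a function of $\bla^1,\dots,\bla^i$. It must satisfy $\bx(t)\ge0$ and $\norm{\bet(t)}\le s$ for all $t$ and all $\bep\in\U$. The \emph{speed} $s$ equals $1$ unless stated otherwise. The worst-case cost is $\bar\J=\sup_{\bep\in\U}\J$.

A controller has \emph{degree} $D$ if each $\bet(t)$ is a polynomial of degree at most $D$ in the observed averages. A \emph{polynomial-time controller} is a deterministic algorithm that receives a rational instance and rational averages $\bla^1,\dots,\bla^i$ and returns a piecewise constant effort on $[T_i,T_{i+1})$. Its running time is polynomial in $p$ and the length of its input.
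\end{definition}

By \cite[Proposition~1]{BSS}, the controllers of degree $1$ are the PAdA controllers. Let $V$ be the infimum of $\bar\J$ over all controllers, and $V^{(D)}$ the infimum over those of degree $D$. If the path is known in advance, we have a deterministic problem. Let $\Vn$ be its value for $\bep=0$, and let $\Vc$, the clairvoyant value, be the supremum of its value over $\U$. All these values refer to speed $1$, and
\[
\Vn\le\Vc\le V\le V^{(D)} .
\]
The value under continuous observation lies between $\Vc$ and $V$.

\begin{definition}
The \emph{load} of a rate vector is $L(\bla)=\min\{\norm{\bze}:\bze\ge0,\ \bG\bze=\bla\}$, with $\min\emptyset=\infty$. The class $\cC(\rho,\theta)$ consists of the instances with $\bd=0$ in which $L(\bla^i)\le\rho$ for all $i\in[p]$ and all $\bep\in\U$.
\end{definition}

A constant rate of load greater than $1$ makes the fluid grow without bound under any control. Thus $\rho<1$ is the usual stability condition, imposed on every scenario.

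Additive errors will be measured by
\[
\Delta=\frac{T^2\,\bc^\top\tilde\bla}{p},
\]
which is also the error of the objective approximation in \cite[Section~5.2]{BSS}. For us it arises from serving uncertain arrivals one interval late. Set $\bla^0=\hat\bla-\tilde\bla$, and let $\bar\bla(t)=\bla^i$ for $t\in[T_i,T_{i+1})$.

\begin{lemma}\label{lem:lag}
The vector $\bb q(t)=\int_0^t(\bla(u)-\bar\bla(u))\,du$ satisfies $0\le\bb q(t)\le2h\tilde\bla$. Hence $\int_0^T\bc^\top\bb q(t)\,dt\le2\Delta$.
\end{lemma}
\begin{proof}
For $t\in[T_i,T_{i+1}]$, telescoping gives
\[
\bb q(t)=(T_{i+1}-t)(\bla^i-\bla^0)+\int_{T_i}^t(\bla(u)-\bla^0)\,du .
\]
Both differences of rates lie between $0$ and $2\tilde\bla$.
\end{proof}

\section{A Slowed-Clock Controller}\label{sec:upper}

Our controller follows a nominal schedule, more slowly when the observed load is high. The one-buffer network of \cite[Example~1]{BSS} shows where the factor $R$ comes from.

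\begin{example}
Let $\mu=5$, $\lambda(t)\in[2,4]$, $x(0)=2$, $c=1$ and $T=3$, so that $\theta=1/3$ and $\rho=4/5$. At the nominal rate $3$, the buffer drains at rate $2$ and the cost is $1$. At rate $4$, it can pass through the same states only half as fast, and the cost is $2=R(4/5,1/3)$.
\end{example}

We show that no network needs a larger slowdown than a single buffer with the same parameters.

\subsection{Thinning and Nominal Plans}

When arrivals fall short, a schedule may call for fluid that is not there. The next lemma repairs this by a linear map, even when the routing has cycles. It rests on the fact that each flow drains only one buffer, the structure familiar from Leontief substitution systems \cite{Vei}.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\bb b\ge0$ and $\bv\ge0$ satisfy $\bb b-\bG\bv\ge0$. There is a matrix $\bPsi$, computable in polynomial time, such that for all $0\le\bb b'\le\bb b$,
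\[
0\le\bPsi\bb b'\le\bv,\qquad 0\le\bb b'-\bG\bPsi\bb b'\le\bb b-\bG\bv .
\]
\end{lemma}
\begin{proof}
For $k\ne l$, let $F_{kl}=\sum_{j:\tilde k(j)=l}\mu_jp_{j,k}v_j$ be the amount moved from $l$ to $k$, and put $F_{kk}=0$. Let $m_k=b_k+\sum_lF_{kl}$ and $o_k=\sum_{j:\tilde k(j)=k}\mu_jv_j$. Then $(\bb b-\bG\bv)_k=m_k-o_k$. We seek $\bb f\in[0,1]^K$, linear in $\bb b'$, with
\begin{equation}\label{eq:f}
m_kf_k=b'_k+\sum_lF_{kl}f_l,\qquad k\in[K].
\end{equation}
Let $S$ be the set of buffers reachable from the support of $\bb b$, including that support, along arcs $l\to k$ with $F_{kl}>0$. Setting $f_k=0$ outside $S$ satisfies \eqref{eq:f} there.

On $S$ we have $m_k>0$. The matrix $\bb W=(F_{kl}/m_k)_{k,l\in S}$ has row sums at most $1-b_k/m_k$. From every row, a path of positive entries leads to a row whose sum is less than $1$. Hence $\bb I-\bb W$ has a nonnegative inverse, and $\bb f=(\bb I-\bb W)^{-1}(b'_k/m_k)_{k\in S}$ is a nonnegative solution. The bound on the row sums gives $(\bb I-\bb W)\bb 1\ge(b'_k/m_k)_{k\in S}$, so $\bb f\le\bb 1$.

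Define $(\bPsi\bb b')_j=f_{\tilde k(j)}v_j$. By \eqref{eq:f}, $(\bb b'-\bG\bPsi\bb b')_k=f_k(m_k-o_k)$, and both claims follow.
\end{proof}

The case $\bb b=\bG\bv$ shows that $L$ is nondecreasing on nonnegative vectors.

A \emph{plan} is a piecewise constant effort $\bnu\ge0$ with $\norm{\bnu(t)}\le1$ whose nominal state $\by(t)=\bal+\hat\bla t-\bG\int_0^t\bnu$ is nonnegative. A good plan can be found on a geometric grid, an idea of Fleischer and Sethuraman \cite{FS}. We include the argument for our model.

\begin{lemma}\label{lem:plan}
For $\delta,\omega\in(0,1)$, a plan of nominal cost at most $(1+\delta)\Vn+\omega$ can be computed in time polynomial in the input length, $1/\delta$ and $\log(1/\omega)$.
\end{lemma}
\begin{proof}
Divide $[0,T]$ into $2m$ cells with lengths $\tau_i$ proportional to $(1+\delta)^{\min\{i-1,2m-i\}}$. Let $t_i$ be the midpoint of cell $i$. Add the degenerate cells $t_0=0$ and $t_{2m+1}=T$, of length zero. The best plan with breakpoints $t_i$ is the solution of a linear program.

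Take any feasible nominal control, with cumulative effort $\bb Y$ and state $\by$. Let $\bb Y_i$ and $\by_i$ be their averages on cell $i$. For $t\le t'$ we have $\bb Y(t')-\bb Y(t)\ge0$ and $\norm{\bb Y(t')-\bb Y(t)}\le t'-t$. Averaging gives the same relations for consecutive pairs $(t_i,\bb Y_i)$. Their linear interpolation therefore defines a plan with states $\by_i$ at the times $t_i$, and with unchanged processing cost.

In the holding cost of this plan, $\bc^\top\by_i$ has weight $(\tau_{i-1}+2\tau_i+\tau_{i+1})/4\le(1+\delta)\tau_i$ for $i\in[2m]$. The two endpoints together contribute at most $\tau_1\norm{\bc}_\infty\norm{\bal+T\hat\bla}_1$. Since $\tau_1\le T(1+\delta)^{1-m}$, a polynomially large $m$ makes this at most $\omega$.
\end{proof}

\subsection{Performance Guarantee}

The controller splits the observed arrivals into two shares. The first joins the initial fluid and follows the plan at clock rate $\kappa_i$. The second is served by a constant effort proportional to $\bze^i$.

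\begin{proposition}\label{prop:track}
Fix a plan of nominal cost $C$. For $i=0,\dots,p-1$, let $\kappa_i\in(0,1]$ and $\bze^i\ge0$ be functions of $\bla^i$ with $\bG\bze^i\le\bla^i$. Put $\beta_i=\kappa_i/(1+\theta)$. There is an effort $\bet\ge0$, depending only on past observations, such that on every path $\bx\ge0$ and
\begin{align}
\norm{\bet(t)}&\le\kappa_i+(1-\beta_i)\norm{\bze^i},\qquad t\in[T_i,T_{i+1}),\label{eq:effort}\\
\J&\le\frac{C}{\min_i\kappa_i}+h\sum_{i=0}^{p-1}\Bigl(T\bc^\top(\bla^i-\bG\bze^i)+(\bd\circ\bmu)^\top\bze^i\Bigr)+2\Delta .\label{eq:cost}
\end{align}
The effort is computable in polynomial time from these data. It has degree $1$ if the $\kappa_i$ are constants and the $\bze^i$ are linear in $\bla^i$.
\end{proposition}
\begin{proof}
Let $\phi(0)=0$ and $\phi'(t)=\kappa_i$ on $[T_i,T_{i+1})$, so that $\phi(t)\le t$. We construct an effort $\bet'$ and a state $\bz$, with $\bz(0)=\bal$ and $\dot\bz=\beta_i\bla^i-\bG\bet'$, such that
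\begin{equation}\label{eq:inv}
0\le\bz(t)\le\by(\phi(t)),\qquad 0\le\bet'(t)\le\phi'(t)\,\bnu(\phi(t)).
\end{equation}
Cut each observation interval into cells on which $\bnu(\phi(\cdot))$ is constant. Suppose the first condition holds at the start of a cell $[t,t+\tau)$, and put
\[
\bb b=\by(\phi(t))+\tau\kappa_i\hat\bla,\qquad
\bv=\tau\kappa_i\bnu(\phi(t)),\qquad
\bb b'=\bz(t)+\tau\beta_i\bla^i .
\]
Then $\bb b-\bG\bv=\by(\phi(t+\tau))\ge0$. Also $0\le\bb b'\le\bb b$, because $\bla^i\le(1+\theta)\hat\bla$. Use the effort $\bet'=\bPsi\bb b'/\tau$ on the cell, with $\bPsi$ from Lemma~\ref{lem:thin}. The lemma gives the second condition of \eqref{eq:inv}, and the first at time $t+\tau$. The first then holds throughout the cell, since both states are affine there.

Set $\bet=\bet'+(1-\beta_i)\bze^i$ on $[T_i,T_{i+1})$. This gives \eqref{eq:effort}. Writing $i(u)=\lfloor u/h\rfloor$, the true state is
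\[
\bx(t)=\bz(t)+\int_0^t(1-\beta_{i(u)})\bigl(\bla^{i(u)}-\bG\bze^{i(u)}\bigr)du+\bb q(t).
\]
All three terms are nonnegative. By \eqref{eq:inv} and the substitution $u=\phi(t)$, the pair $(\bz,\bet')$ costs at most $C/\min_i\kappa_i$. The second term and the efforts $(1-\beta_i)\bze^i$ cost at most the sum in \eqref{eq:cost}. Lemma~\ref{lem:lag} bounds the cost of the third term.

The number of cells is at most $p$ plus the number of pieces of the plan. The cells and the matrices $\bPsi$ depend only on the plan and the $\kappa_i$. Thus $\bz$ and $\bet'$ are obtained by composing polynomially many affine maps of polynomial encoding length. If the $\kappa_i$ are constants, the compositions are affine in the observations.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rho<1$ and $\delta>0$. There is a polynomial-time controller such that, on every instance in $\cC(\rho,\theta)$,
\[
\bar\J\le(1+\delta)R(\rho,\theta)\,\Vn+2\Delta\le(1+\delta)R(\rho,\theta)\,V+2\Delta .
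\]
It uses neither $\U$ nor $\rho$, and its running time is also polynomial in $1/\delta$.
\end{theorem}
\begin{proof}
We first find a plan of cost $C\le(1+\delta)\Vn$. If $\bc^\top\bal=0$, a constant effort attaining $L(\hat\bla)\le\rho$ has cost zero. Otherwise, $\bc^\top\by$ decreases at rate at most $B=1+\norm{\bG^\top\bc}_1$, so
\[
\Vn\ge\tfrac12\,\bc^\top\bal\,\min\{T,\bc^\top\bal/B\}.
\]
Apply Lemma~\ref{lem:plan} with accuracy $\delta/2$ and with $\omega$ at most $\delta/2$ times this bound.

At time $T_i$, solve the linear program defining $\rho_i=L(\bla^i)$, and let $\bze^i$ be a minimizer. We have $\rho_i\le\rho$; for $i=0$ this follows from $\bla^0\le\hat\bla$. Choose $\kappa_i=1/R(\rho_i,\theta)\in(0,1]$. The right-hand side of \eqref{eq:effort} is then
\[
\kappa_i\Bigl(1-\frac{\rho_i}{1+\theta}\Bigr)+\rho_i=1 .
\]
The sum in \eqref{eq:cost} vanishes. Since $R$ is increasing in $\rho$, the bound follows.
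\end{proof}

For $\U_1$ with $\Gamma(t)\ge1$, the additive term can be absorbed. Every controller must allow for $\epsilon_k=-1$ after $T_i$. On the zero path it therefore keeps $x_k(t)\ge\tilde\lambda_k(t-T_i)$ on $[T_i,T_{i+1})$, for every $k$. Hence $V\ge\Delta/2$, and Theorem~\ref{thm:upper} gives $\bar\J\le((1+\delta)R+4)V$ for every $p$.

\section{Optimality of the Factor \texorpdfstring{$R$}{R}}\label{sec:lower}

Hardness of computing $V$ would not rule out a good controller, since a controller need not know its own worst-case cost. We therefore build networks in which the first routing decision is hard.

\subsection{A Network of Locks}

A \emph{label cover instance} is a bipartite graph $(A,B,E)$, regular on each side and with $E\neq\emptyset$, together with a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $(\sigma_a)_{a\in A}$, $(\sigma'_b)_{b\in B}$ satisfies the edge $e=ab$ if $\pi_e(\sigma_a)=\sigma'_b$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling.

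We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}; see \cite{Feige} for the regular form. For each $\gamma>0$ there are fixed alphabets $\Sigma,\Sigma'$ and a polynomial-time map from Boolean formulas to label cover instances. Satisfiable formulas go to instances of value $1$, and unsatisfiable formulas go to instances of value at most $\gamma^3$.

Fix rational $\rho,\theta\in(0,1]$ and a rational speed $s\ge1$ with $s>\rho$. For a large integer $N$, put
\[
\rho_0=\frac{\rho}{1+\theta},\qquad \gamma=\frac1N,\qquad T=\frac1{s-\rho},\qquad M=\frac p\gamma .
\]
Take $N$ label cover instances with a common size $|A|=n$. Each defines a subnetwork, called a \emph{lock}, as follows. A server has \emph{capacity} $\mu$ if all its flows have maximal rate $\mu$.
\begin{itemize}
\item There is a server $P_{a,\sigma}$ of capacity $1/n$ for each $(a,\sigma)\in A\times\Sigma$, and a server $Q_{b,\sigma'}$ of capacity $\gamma/|B|$ for each $(b,\sigma')\in B\times\Sigma'$.
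\item There is a \emph{source} buffer for each $(a,\sigma)$, with nominal rate $\rho_0/n$ and deviation $\theta\rho_0/n$. Its fluid leaves the network after one service, either at $P_{a,\sigma}$ or at $Q_{b,\pi_e(\sigma)}$ for some edge $e=ab$.
\item Other fluid \emph{crosses} the lock by choosing some $a\in A$ and visiting all the servers $P_{a,\sigma}$, $\sigma\in\Sigma$, in series.
\end{itemize}
One further buffer, called $0$, initially holds one unit of fluid. A dispatching server of capacity $M/\gamma$ moves this fluid into any of $N$ \emph{branches}. Branch $l$ crosses all locks except lock $l$, in series, and then exits. The branches share servers but have their own buffers.

All buffers other than $0$ start empty, and only sources have exogenous arrivals. The holding cost is $M$ in buffer $0$ and $1$ elsewhere, and $\bd=0$. The uncertainty set is $\U_1$ with $\Gamma=n$. Serving each source at its own $P$-server shows that the instance belongs to $\cC(\rho,\theta)$. Moreover,
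\begin{equation}\label{eq:Delta}
\Delta\le T^2N|\Sigma|/p .
\end{equation}

The next two lemmas show that the adversary can obstruct a lock of value $1$, but not a lock of small value.

\begin{lemma}\label{lem:open}
If all locks other than $l$ have value at most $\gamma^3$, then
\[
V\le V_{\rm lo}:=\gamma+\frac1{2(1-\rho_0-2\gamma)}+2\Delta .
\]
\end{lemma}
\begin{proof}
On $[T_i,T_{i+1})$ we serve the sources at the rates $\bla^i$. By Lemma~\ref{lem:lag}, they stay nonnegative and cost at most $2\Delta$. We claim that meanwhile a lock of value at most $\gamma^3$ can be crossed at rate $v=1-\rho_0-2\gamma$.

Write the rate of source $(a,\sigma)$ as $\rho_0(1+\theta\bar\epsilon_{a,\sigma})/n$, and let $w_{a,\sigma}=\bar\epsilon_{a,\sigma}^{\,+}$. Then $0\le w_{a,\sigma}\le1$ and $\sum w_{a,\sigma}\le n$. Call $a$ \emph{light} if $\sum_\sigma w_{a,\sigma}\le1/\gamma$. At most a fraction $\gamma$ of $A$ is not light. Define
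\[
u_{b,\sigma'}=\frac{|B|}{|E|}\sum_{\substack{e=ab\\ a\text{ light}}}\ \sum_{\sigma:\pi_e(\sigma)=\sigma'}w_{a,\sigma}.
\]
Give each light $a$ a random label, equal to $\sigma$ with probability at least $\gamma w_{a,\sigma}$. Give each $b$ a label maximizing $u_{b,\sigma'}$. The expected fraction of satisfied edges is at least $\gamma|B|^{-1}\sum_b\max_{\sigma'}u_{b,\sigma'}$. Hence the average of $\max_{\sigma'}u_{b,\sigma'}$ is at most $\gamma^2$. Call $b$ \emph{good} if this maximum is at most $\gamma$. At most a fraction $\gamma$ of $B$ is not good.

Call $e=ab$ \emph{usable} if $a$ is light and $b$ is good. For each usable edge and each $\sigma$, serve source $(a,\sigma)$ at $Q_{b,\pi_e(\sigma)}$ at rate $\theta\rho_0w_{a,\sigma}/|E|$. A server $Q_{b,\sigma'}$ with $b$ good receives the rate $\theta\rho_0u_{b,\sigma'}/|B|\le\gamma/|B|$, and the other $Q$-servers receive nothing.

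Let $f_a$ be the fraction of edges at $a$ that are not usable. By regularity, the average of $f_a$ is at most $2\gamma$. The rate left for $P_{a,\sigma}$ is nonnegative and at most $\rho_0(1+\theta f_a)/n$. The series indexed by $a$ can therefore carry the rate $(1-\rho_0-\theta\rho_0f_a)/n\ge0$. Summing over $a$ proves the claim.

Now dispatch all the initial fluid to branch $l$ at full rate. This takes time $\gamma/M$ and costs $\gamma/2$ in buffer $0$. Drain the branch at rate $v$ from time $0$, keeping its intermediate buffers empty. This costs at most $1/(2v)$. The sources of lock $l$ use their own $P$-servers.
\end{proof}

\begin{lemma}\label{lem:closed}
Suppose lock $l$ has value $1$. If a controller of speed $s$ dispatches at most $\gamma$ to branch $l$ during $[0,T_1)$, then
\[
\bar\J\ge V_{\rm hi}:=\frac{(1-2\gamma)^2}{2\bigl(s(1+\gamma)-\rho\bigr)} .
\]
\end{lemma}
\begin{proof}
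The effort on $[0,T_1)$ does not depend on the path. If more than $\gamma$ remains in buffer $0$ at time $T_1$, the cost is at least $M\gamma h=T\ge V_{\rm hi}$. Otherwise, at most $2\gamma$ ever enters branch $l$.

Take a labeling that satisfies all edges of lock $l$. Let $\epsilon=1$ at its $n$ sources $(a,\sigma_a)$ and $\epsilon=0$ elsewhere, at all times. These sources and buffer $0$ supply $1+\rho t$ units by time $t$. Except through branch $l$, this fluid can leave only after a service at some $P_{a,\sigma_a}$ or $Q_{b,\sigma'_b}$ of lock $l$. These servers process at total rate at most $s(1+\gamma)$. The network therefore holds at least
\[
1-2\gamma-\bigl(s(1+\gamma)-\rho\bigr)t
\]
units at time $t$. This expression reaches zero before time $T$, and all holding costs are at least $1$. Integrating its positive part gives $V_{\rm hi}$.
\end{proof}

\subsection{Hardness of Control}

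A good controller need not tell us whether a formula is satisfiable. It does identify, among $N$ formulas, one that is not the only satisfiable one. This suffices to prune a search tree, as in the theory of selective and membership-comparable sets \cite{Sel,BKS,Ogi}.

\begin{theorem}\label{thm:hard}
Fix $\rho,\theta,s$ as above, a constant $C_0\ge0$, and
\[
0<r<\frac{1-\rho/(1+\theta)}{s-\rho}.
\]
Suppose a polynomial-time controller of speed $s$ satisfies $\bar\J\le rV+C_0\Delta$ on every instance in $\cC(\rho,\theta)$ with a constant buffer budget. Then $\mathrm P=\mathrm{NP}$. In particular, at $s=1$ this applies to every $r<R(\rho,\theta)$.
\end{theorem}
\begin{proof}
By \eqref{eq:Delta}, we can choose first $N$ and then $p$, both constants, so that every network above satisfies
\begin{equation}\label{eq:gap}
V_{\rm hi}>rV_{\rm lo}+C_0\Delta .
\end{equation}
Given formulas $\psi_1,\dots,\psi_N$, form their label cover instances. Taking disjoint copies preserves value and regularity. We may thus make all sizes $|A|$ equal to their product, which is polynomial because $N$ is constant. Build the network and compute the controller's effort on $[0,T_1)$. Some branch $l$ receives at most $1/N=\gamma$.

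If $\psi_l$ were the only satisfiable formula, Lemmas~\ref{lem:open} and~\ref{lem:closed} would give $V\le V_{\rm lo}$ and $\bar\J\ge V_{\rm hi}$. By \eqref{eq:gap}, this contradicts the guarantee. Hence deleting $\psi_l$ does not change whether the list contains a satisfiable formula.

To decide a formula $\psi$, start with the list $(\psi)$ and take the variables one at a time. Replace each formula by its two restrictions, and then use the deletion step until fewer than $N$ formulas remain. The list always has fewer than $2N$ members, and it contains a satisfiable formula exactly when $\psi$ is satisfiable. At the end no variables remain, and the formulas can be evaluated. The procedure takes polynomial time.
\end{proof}

The theorem covers any polynomial-time method that re-optimizes at the observation times. It also has a counterpart for the value. With $\psi_1=\dots=\psi_N$, the two lemmas show that it is NP-hard to distinguish $V\le V_{\rm lo}$ from $V\ge V_{\rm hi}$ at $s=1$. Thus the factor in the estimate $\Vn\le V\le R\Vn+2\Delta$ is best possible among polynomial-time estimates.

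\subsection{The Value of Foresight}

Theorem~\ref{thm:upper} implies $V\le R\Vc+2\Delta$. This bound is tight even if only one rate may deviate fully at a time.

\begin{theorem}\label{thm:foresight}
Let $\rho\in(0,1)$, $0<r<R(\rho,\theta)$ and $C_0\ge0$. There is an instance in $\cC(\rho,\theta)$ with buffer budget $\Gamma=1$ and $V>r\Vc+C_0\Delta$.
\end{theorem}
\begin{proof}
Take $s=1$, and let each lock have one edge and one-letter alphabets. Rationality is not needed here. Lock $l$ has one source, with deviation variable $\epsilon_l$, and $\Gamma=1$. Every controller sends at most $\gamma$ to some branch during $[0,T_1)$, so $V\ge V_{\rm hi}$ by Lemma~\ref{lem:closed}.

Suppose now that the path is known, and extend it by zero beyond $T$. Choose measurable $f_l(t)\ge\epsilon_l(t)^+$ with $\sum_lf_l(t)=1$. Put $v=1-\rho_0$ and $t_0=\gamma/M$. During $[0,t_0]$, dispatch the amount $\int_{t_0}^{t_0+1/v}vf_l(t)\,dt$ to branch $l$. Then drain branch $l$ at rate $vf_l(t)$. Serve each source on arrival at its $P$-server. Since $\theta\rho_0=\rho-\rho_0\le v$, the utilization of that server is at most
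\[
\rho_0(1+\theta f_l(t))+v(1-f_l(t))\le1 .
\]
Hence $\Vc\le2\gamma+1/(2v)$. Choose $N$ large, and then $p$ large.
\end{proof}

\section{Affine and Polynomial Controllers}\label{sec:affine}

\subsection{Budgets over Buffers}

An unrestricted controller can pass a local surge along long chains of servers. A polynomial rule cannot, because it changes little when the surge is moved slightly. We show this on graphs of large girth, a standard source of lower bounds for local algorithms \cite{Lin}.

We need two classical facts. There are finite $4$-regular graphs of arbitrarily large girth \cite{ES}. By Markov's inequality, a polynomial $f$ of degree at most $D$ satisfies $\max_{[-1,1]}|f'|\le D^2\max_{[-1,1]}|f|$; see \cite{BE}. Let $X(t;\bep)$ denote the total fluid in the network at time $t$ on the path $\bep$.

\begin{lemma}\label{lem:girth}
Let $\rho,\gamma\in(0,1)$ and $D\ge1$, and put
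\[
g=1-\frac{\rho}{1+\gamma}\bigl(1+\theta(1-\gamma)\bigr)+2\gamma .
\]
There are a network with unit holding costs and a constant buffer budget, and a finite family of admissible constant paths $(\bep^a)_{a\in A}$, with the following properties for all $T$ and $p$. The instance belongs to $\cC(\rho,\theta)$ and has $V\le\frac1{2(1-\rho)}+2\Delta$. Every controller of degree $D$ satisfies
\begin{equation}\label{eq:avg}
\frac1{|A|}\sum_{a\in A}X(t;\bep^a)\ge1-gt,\qquad t\in[0,T].
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho_1=\rho/(1+\gamma)$, $m=\lceil D^2/\gamma^2\rceil$ and $\Gamma=2\cdot4^{m+1}$. Take a $4$-regular graph $(A,E)$ of girth at least $\Gamma/\gamma$. Each vertex is a server of capacity $1$. Each edge is an initially empty source with nominal rate $\rho_1/2$ and deviation $\theta\rho_1/2$. Its fluid leaves after one service at either endpoint. In addition, one unit of initial fluid must visit all servers in series. Let $\bd=0$.

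By the max-flow min-cut theorem, the load is the maximum of $|S|^{-1}\sum_{e\subseteq S}\lambda_e$ over nonempty $S\subseteq A$. If $|S|<\Gamma/\gamma$, then $S$ induces a forest, and the ratio is at most $(1+\theta)\rho_1/2\le\rho$. Otherwise $S$ contains at most $2|S|$ edges, and the ratio is at most $\rho_1+\rho_1\Gamma/|S|\le\rho$. We can therefore serve the sources at the rates $\bar\bla(t)$ and drain the initial fluid at rate $1-\rho$. With Lemma~\ref{lem:lag}, this gives the bound on $V$.

Let $\operatorname{dist}(a,e)$ be the distance from $a$ to the nearer endpoint of $e$, and define
\[
\epsilon^a_e=(1-\gamma)\bigl(1-\operatorname{dist}(a,e)/m\bigr)^+ .
\]
This vector has at most $4^{m+1}$ nonzero entries. For an edge $e=ab$ we have $\norm{\bep^a-\bep^b}_\infty\le1/m$. Hence all constant paths
\[
\bep^b+\xi\gamma m(\bep^a-\bep^b),\qquad \xi\in[-1,1],
\]
are admissible.

Fix $t$, and let $U_{e,a}(\bep)$ be the amount of source $e$ served at $a$ by time $t$. Along the segment above, the efforts are polynomials of degree at most $D$ in $\xi$. By Lagrange interpolation, so is $U_{e,a}$, and its values lie in $[0,t]$. The paths $\bep^b$ and $\bep^a$ correspond to $\xi=0$ and $\xi=1/(\gamma m)$. Markov's inequality gives
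\[
|U_{e,a}(\bep^a)-U_{e,a}(\bep^b)|\le\frac{D^2t}{\gamma m}\le\gamma t .
\]
Combining this with conservation of fluid at $e$ on the path $\bep^b$, we obtain
\begin{equation}\label{eq:edge}
U_{e,a}(\bep^a)+U_{e,b}(\bep^b)+x_e(t;\bep^b)\ge\frac{\rho_1}2\bigl(1+\theta(1-\gamma)\bigr)t-\gamma t .
\end{equation}
The initial fluid must pass server $a$, which has processed at most $t-\sum_{e\ni a}U_{e,a}$ of it. Therefore
\[
X(t;\bep^a)\ge1-t+\sum_{e\ni a}\bigl(U_{e,a}(\bep^a)+x_e(t;\bep^a)\bigr).
\]
Sum over $a$, and apply \eqref{eq:edge} to each of the $2|A|$ edges. This gives \eqref{eq:avg}.
\end{proof}

\begin{theorem}\label{thm:affine}
Let $\rho\in(0,1)$ and $D\ge1$, and let $\Ra=\Ra(\rho,\theta)$ be given by \eqref{eq:R}.
\begin{enumerate}[(i)]
\item If $(1+\theta)\rho<1$, then $V^{(D)}\le V^{(1)}\le\Ra\Vn+2\Delta$ on every instance in $\cC(\rho,\theta)$.
\item For all $0<r<\Ra$ and $C_0\ge0$, some instance in $\cC(\rho,\theta)$ with a constant buffer budget has $V^{(D)}>rV+C_0\Delta$.
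\item If $(1+\theta)\rho>1$, there are such a network and a constant $c_1>0$ for which every PAdA controller has $X(t;0)\ge c_1t$ on $[0,T]$, for all $T$ and $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}[(i)]
\item Let $\hat\bze$ attain $L(\hat\bla)$. Apply Lemma~\ref{lem:thin} to $\bb b=(1+\theta)\hat\bla$ and $\bv=(1+\theta)\hat\bze$. Then $\bze^i=\bPsi\bla^i$ satisfies $\bG\bze^i=\bla^i$ and $\norm{\bze^i}\le(1+\theta)\rho$. Note that $\Ra=R((1+\theta)\rho,\theta)$. Proposition~\ref{prop:track} with $\kappa_i=1/\Ra$ thus gives a controller of degree $1$ and speed $1$, with cost at most $\Ra C+2\Delta$. Let $C$ approach $\Vn$.

\item Use Lemma~\ref{lem:girth}, in which $g$ decreases to $1-(1+\theta)\rho$ as $\gamma\to0$. By \eqref{eq:avg}, $V^{(D)}\ge\int_0^T(1-gt)^+dt$. If $(1+\theta)\rho\le1$, then $g>0$, and $T=1/g$ gives $V^{(D)}\ge1/(2g)$. If $(1+\theta)\rho>1$, then $g<0$ for small $\gamma$, and $V^{(D)}\ge T$. In both cases we can choose $\gamma$ and $T$ so that the lower bound exceeds $r/(2(1-\rho))$. It does not depend on $p$, so a large $p$ completes the proof.

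\item Choose $\gamma$ with $g<0$. For a PAdA controller, $X(t;\cdot)$ is affine and nonnegative on a symmetric set. Hence $2X(t;0)=X(t;\bep^a)+X(t;-\bep^a)\ge X(t;\bep^a)$. By \eqref{eq:avg}, we may take $c_1=|g|/2$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Budgets over Time Intervals}

The loss above comes from the coupling between buffers. Without it, the equality observed in \cite[Example~1]{BSS} holds in every network.

\begin{proposition}\label{prop:U2}
If $\U=\U_2$, then $V^{(1)}=V$, for any load and any $\bd\ge0$.
\end{proposition}
\begin{proof}
Let $\epsilon^*_k$ equal $1$ during the first $\min\{\tilde\Gamma_{i,k},h\}$ time units of the $i$-th interval, and $0$ during the rest. For a path $\bep\in\U_2$ and $t\in[T_i,T_{i+1})$, put
\[
\bb r(t)=\tilde\bla\circ\int_{T_i}^t\bigl(\bep(u)+\bep^*(u)\bigr)du,\qquad \bz(t)=\bx(t)-\bb r(t).
\]
Then $0\le\bb r\le\bb r^*$, where $\bb r^*$ corresponds to $\bep=\bep^*$. Between observations, $\bz$ has the known arrival rate $\bb a=\hat\bla-\tilde\bla\circ\bep^*\ge0$. At $T_i$ it jumps by $\bb r(T_i-)$, an affine function of $\bla^i$. Every controller keeps $\bz\ge0$, since $\bz(t)$ is the state reached if the path follows $-\bep^*$ after $T_i$.

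Take any controller, and let $\bet^*$ and $\bz^*$ be its trajectories on $\bep^*$. Replace $\bet^*$ by its averages on a fine grid containing the $T_i$ and the jumps of $\bep^*$. This preserves the one-sided limits of $\bz^*$ at the grid points, so $\bz^*\ge0$ still holds. It changes the cost arbitrarily little.

We now define a controller for all paths. On a cell $[t,t+\tau)$, apply Lemma~\ref{lem:thin} to $\bb b=\bz^*(t)+\tau\bb a(t)$ and $\bv=\tau\bet^*(t)$, and use the effort $\bPsi(\bz(t)+\tau\bb a(t))/\tau$. By induction, $0\le\bz\le\bz^*$ and $0\le\bet\le\bet^*$; the jumps preserve these inequalities because $0\le\bb r\le\bb r^*$. The matrices do not depend on the path, so the controller has degree $1$. Finally, $0\le\bx\le\bz^*+\bb r^*$, so its cost on any path is at most the cost of $\bet^*$ on $\bep^*$.
\end{proof}

\section{Overload and Processing Costs}\label{sec:speed}

Since $R\to\infty$ as $\rho\to1$, Theorem~\ref{thm:hard} excludes a constant factor over all loads. A small amount of extra speed restores one, and also accommodates processing costs.

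\begin{theorem}\label{thm:speed}
Fix rational $\theta\in(0,1]$ and $1<s\le1+\theta/(1+\theta)$, and put
\[
R_s=\frac{\theta}{(1+\theta)(s-1)} .
\]
Consider instances with a constant buffer budget, any load and any $\bd\ge0$.
\begin{enumerate}[(i)]
\item For all $\delta,\omega>0$, a polynomial-time controller of speed $s$ achieves
\[
\bar\J\le\bigl((1+\delta)R_s+2\bigr)\Vc+2\Delta+\omega .
\]
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time controller of speed $s$ achieves $\bar\J\le rV+C_0\Delta$ for constants $r<R_s$ and $C_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is Theorem~\ref{thm:hard} with $\rho=1$. For part (i), use Proposition~\ref{prop:track} with $\kappa_i=1/R_s$ and with $\bze^i$ attaining
\[
m_i=\min\bigl\{T\bc^\top(\bla^i-\bG\bze)+(\bd\circ\bmu)^\top\bze:\ \bze\ge0,\ \norm{\bze}\le1,\ \bG\bze\le\bla^i\bigr\}.
\]
By \eqref{eq:effort}, the utilization is at most $1+\kappa_i\theta/(1+\theta)=s$. In view of \eqref{eq:cost} and Lemma~\ref{lem:plan}, it suffices to prove $m_i\le2\Vc/T$.

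There is an admissible constant rate $\bla\ge\bla^i$: take $\hat\bla$ if $i=0$, and $\bla^i$ otherwise. Consider any feasible control of speed $1$ for this rate, with state $\bx$ and cost $\J$. Put
\[
\bb b=\frac2T\bal+\bla,\qquad \bv=\frac2{T^2}\int_0^T(T-t)\bet(t)\,dt .
\]
Then $\norm{\bv}\le1$ and $\bb b-\bG\bv=\frac2{T^2}\int_0^T\bx(t)\,dt\ge0$. By Lemma~\ref{lem:thin}, the vector $\bPsi\bla^i$ is feasible in the definition of $m_i$, and
\[
m_i\le T\bc^\top(\bb b-\bG\bv)+(\bd\circ\bmu)^\top\bv\le\frac2T\J .
\]
Taking the infimum over controls gives $m_i\le2\Vc/T$.
\end{proof}

\section{Conclusion}

For fluid networks that are stable in every scenario, the load and the relative deviation determine how well adaptive robust control of holding costs can be approximated. A nominal plan on a slowed clock reaches the threshold $R$. Affine and fixed-degree polynomial controllers have the larger factor $\Ra$ and can lose stability under a buffer budget, although they are optimal under time-interval budgets.

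Our lower bounds use networks with routing choices, and the computational one uses a growing budget. Better factors may be possible for fixed routing or fixed $\Gamma$. We also leave open the exact multiplicative threshold for small $p$, the threshold for overloaded networks with time-varying buffer budgets, and the case of uncertain service rates.

\end{document}
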